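# Sample Complexity of Data Classification with the Relaxed Variable Kernel Density Estimator in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed variable kernel density estimator of Oyang et al. replaces the dimension $m$ in the normalizing factor of each Gaussian kernel by a free exponent $\alpha$. It was introduced to overcome the curse of dimensionality, but its behavior for large $m$ was left open. This paper studies the resulting classifier on a fixed number of equiprobable spherical normal classes, with unknown centers and variances and $n$ training instances per class. It is proved that, for $0<\alpha\le\sqrt m$, suitably calibrated widths and large $m$, a sample size of order $m/\varepsilon^2$ gives excess risk $\varepsilon$. No learning algorithm improves on this order in the worst case. In contrast, the conventional exponent $\alpha=m$ needs $e^{\Omega(m)}$ instances on one three-class problem, for every fixed choice of the smoothing parameter and the number of neighbors. For three classes and a small fixed $\varepsilon$, the worst-case sample size is polynomial in $m$ if and only if $\alpha=O(\sqrt{m\log m})$. Its logarithm is $(9/16+o(1))\alpha^2/m$ when $\sqrt{m\log m}\ll\alpha\ll m^{2/3}$.

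**Keywords:** variable kernel density estimation, data classification, curse of dimensionality, sample complexity, phase transition.

## I. INTRODUCTION

A kernel density estimator places one kernel function at each of the sampling instances $s_1,\dots,s_n\in\mathbb R^m$. With the Gaussian function, the estimators of interest here have the form

$$\frac1n\sum_{i=1}^n\frac1{(\sqrt{2\pi}\,\sigma_i)^{\alpha}}\exp\Big(-\frac{\|v-s_i\|^2}{2\sigma_i^2}\Big).\tag{1}$$

The fixed kernel estimator has $\alpha=m$ and equal widths. The conventional variable kernel estimator [5] keeps $\alpha=m$ and makes $\sigma_i$ proportional to a nearest neighbor distance of $s_i$. The relaxed model of Oyang et al. [11, 12] also frees $\alpha$.

The evidence for the relaxation is mainly experimental. On the benchmarks of [12], of dimensions 4 to 36, exponents between 1 and 4 gave an average accuracy above that of the conventional model and close to that of the support vector machine (SVM). The analysis in [12] keeps $m$ fixed and chooses $\alpha$ using the unknown density at the query point. It therefore does not say how the required sample size grows with $m$. The authors close by asking how their classifier performs with hundreds or thousands of dimensions.

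This paper answers that question for spherical normal classes with equal training set sizes. In this model, the relaxation reduces the sample size from exponential in $m$ to linear in $m$, which is optimal. The transition between the two behaviors is also located.

The mechanism can be described informally. Let the density $f$ be $N(\mu,\sigma^2I)$. All distances between instances are close to $\sigma\sqrt{2m}$. If each width is about this distance divided by $\sqrt{2\alpha}$, then each term of (1) is roughly proportional to

$$\sigma^{-\alpha}\exp\big(-\alpha\|v-\mu\|^2/(2m\sigma^2)\big),$$

and hence to $f(v)^{\alpha/m}$. A common power of the densities does not change which of them is largest. On the other hand, the logarithm of a term fluctuates with variance about $9\alpha^2/(8m)$. If $\log n$ is below half of this variance, then a few instances dominate the sum and most of the training set is wasted.

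Section II discusses earlier work. Section III shows that the relaxed estimator recovers $f^{\alpha/m}$. Section IV presents the classification results, including an extension beyond normal classes. Section V concludes the paper.

## II. RELATED WORKS

Two lines of work are relevant. The first studies variable kernels in a fixed dimension as $n\to\infty$ [1, 5, 15, 16]. Its error bounds have constants that depend on the dimension, so they do not apply when $n$ is comparable to $m$.

The second lets the dimension grow. Hall, Marron and Neeman [10] showed that distances concentrate, and that unequal class variances can then defeat the nearest neighbor rule. Chan and Hall [6] proposed explicit scale corrections. Radovanović et al. [13] studied hubs, the instances that are neighbors of unusually many others, and Schnitzer et al. [14] showed experimentally that local rescaling reduces their effect. El Karoui [9] showed that wide kernels behave almost linearly in high dimensions.

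The closest work is that of Biroli and Mézard [3]. They analyze the fixed kernel estimator with exponentially many instances and identify a phase in which a few terms dominate. This is the freezing of the random energy model [8], whose theory for independent terms is developed in [2]. The idea that freezing limits a kernel estimator is theirs. In the present setting the terms are dependent through the nearest neighbor distances, and freezing must be converted into a bound on classification error. For this we perturb one instance at a time, in the spirit of Chatterjee's method for lower bounds on fluctuations [7].

In summary, concentration of distances and freezing are both known phenomena. To our knowledge, neither the optimality of the relaxed model nor its exponential separation from the conventional model has been established before.

## III. THE RELAXED MODEL IN HIGH DIMENSIONS

Let $1\le k<n$, and let $R_i$ be the average distance from $s_i$ to its $k$ nearest neighbors among the other instances. As in the experiments of [12], the width is proportional to $R_i$. We write $\sigma_i=R_i/\sqrt\gamma$, where $\gamma>0$ is the smoothing parameter. Up to a constant factor, (1) becomes

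$$\hat f(v)=\frac1n\sum_{i=1}^nR_i^{-\alpha}\exp\Big(-\frac{\gamma\|v-s_i\|^2}{2R_i^2}\Big).\tag{2}$$

Throughout, $\alpha>0$, and $C,c$ denote positive constants that may change from line to line. We put

$$L=\log(nm),\qquad \eta=\sqrt{L/m},\qquad \kappa=\eta+\alpha\eta^2,\qquad \nu^2=\frac{m\,e^{C\alpha^2/m}}{\max(k,n^{1/10})},$$

and

$$\Psi(t)=\tfrac12\big(t-m-m\log(t/m)\big)\ge0.$$

The first theorem shows that a power of (2) estimates the density.

**Theorem 1.** *There is an absolute constant $\eta_0>0$ with the following property. If $\eta\le\eta_0$, then there are numbers $\gamma^*=2\alpha(1+O(\eta))$ and $c^*$, depending only on $(m,n,k,\alpha)$, such that the following holds with $\gamma=\gamma^*$. For every density $f=N(\mu,\sigma^2I)$ and every $v$, outside an event of probability at most $(nm)^{-10}$,*

$$\Big|\frac m\alpha\log\hat f(v)+c^*-\log f(v)\Big|\le Z+C\kappa\,\Psi\Big(\frac{\|v-\mu\|^2}{\sigma^2}\Big),\tag{3}$$

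*where $Z$ is a nonnegative random variable with $EZ^2\le C\nu^2$.*

**Proof.** See Appendices A and B. □

For $v$ drawn from $f$, the last factor in (3) has bounded expectation. Thus, when $\alpha\le\sqrt m$, the density is estimated with small relative error as soon as $k\gg m$ and $\log n\ll\sqrt m$. The calibration $\gamma^*$ involves neither the data nor $(\mu,\sigma)$. It is defined by an expectation over standard normal samples.

## IV. RESULTS ON DATA CLASSIFICATION

Suppose that there are $J$ classes, with prior probabilities $\pi_j$ and densities $f_j=N(\mu_j,\sigma_j^2I)$. Each class supplies $n$ independent training instances, from which $\hat f_j$ is constructed by (2). The parameters $(\alpha,\gamma,k)$ are common to all classes and do not depend on the training sample. A query $v$ is assigned to a class that maximizes

$$\pi_j^{\alpha/m}\hat f_j(v).\tag{4}$$

For equal priors, this is the classifier of [12]. The *excess risk* is the probability of error, averaged over the training sample, minus the Bayes risk.

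**Theorem 2.** *If $\eta\le\eta_0$ and $\gamma=\gamma^*$, then the excess risk of (4) is at most $CJ(\nu+\kappa)$, for all priors, centers and variances.*

**Proof.** See Appendix C. □

No separation between the classes is assumed. The bound is best when $k$ is proportional to $n$. However, for $\alpha\le\sqrt m$ it gives a polynomial sample size for every $k$, including the value 30 used in [12].

The next theorem shows that large exponents fail.

**Theorem 3.** *For every $\varepsilon\in(0,1/10)$ there are $\Delta,c>0$ and $m_0$ such that the following holds for $m\ge m_0$. The problem with three equiprobable classes*

$$N(0,I),\qquad N(\Delta e_1,I),\qquad N\big(0,(1+\varepsilon/2)^{-1}I\big)$$

*has Bayes risk at most $\varepsilon$. Suppose that*

$$\alpha^2\ge\frac{4m\log m}{\varepsilon}\qquad\text{and}\qquad\log n\le\min\Big\{\Big(\frac9{16}-\varepsilon\Big)\frac{\alpha^2}m,\ cm\Big\}.$$

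*Then, for every $\gamma>0$ and $1\le k<n$, the classifier (4) errs with probability at least $1/3-\varepsilon$. The same holds if $R_i$ is the distance to the $k$-th nearest neighbor.*

**Proof.** See Appendix D. □

The same problem defeats the other classical instance-based rules when $n\le e^{cm}$, for the reason given in [10]. With high probability, a query from the first class is nearer to every instance of the third class than to any instance of its own. Hence neither a nearest neighbor vote nor a fixed kernel with a common width ranks the first class above the third.

Let $N(m,\alpha,\varepsilon)$ be the least $n$ for which some pair $(k,\gamma)$ gives excess risk at most $\varepsilon$ on every problem with three equiprobable spherical normal classes.

**Theorem 4.** *Fix $\varepsilon>0$ below a sufficiently small absolute constant. Let $m\to\infty$, with $\alpha=\alpha(m)$.*

1. *If $\alpha\le\sqrt m$, then $cm/\varepsilon^2\le N\le Cm/\varepsilon^2$ for large $m$. The lower bound applies to every learning algorithm.*
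2. *$N$ is bounded by a polynomial in $m$ if and only if $\alpha=O(\sqrt{m\log m})$.*
3. *If $\sqrt{m\log m}\ll\alpha\ll m^{2/3}$, then $\log N=(9/16+o(1))\,\alpha^2/m$.*
4. *If $\alpha=m$, then $N\ge e^{cm}$ for large $m$.*

**Proof.** For $\alpha=O(\sqrt{m\log m})$, apply Theorem 2 with $k=n-1$ and $n=\lceil Cme^{C\alpha^2/m}/\varepsilon^2\rceil$. Then $\kappa\to0$, which gives the upper bounds in parts 1 and 2. The upper bound in part 3 is proved in Appendix E. Theorem 3, with its parameter taken sufficiently small, gives the lower bounds in parts 2, 3 and 4.

The lower bound in part 1 is a standard Bayesian calculation. Let $n\ge m$, and take two classes $N(\pm\mu,I)$ with $\mu\sim N(0,I/n)$. Given the $2n$ instances, $\mu$ has law $N(\hat\mu,I/(3n))$, and $\hat\mu$ has the law of $\sqrt{2/3}\,\mu$. Every algorithm has conditional error at least $\Phi(-\|\hat\mu\|)$, where $\Phi$ is the standard normal distribution function. Its average excess risk is therefore at least

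$$E\big[\Phi(-\sqrt{2/3}\,\|\mu\|)-\Phi(-\|\mu\|)\big]\ge c\sqrt{m/n}.$$

Having fewer than $m$ instances cannot help. Adding a third class whose center tends to infinity multiplies the bound by $2/3$. □

TABLE 1. WORST-CASE TRAINING SET SIZE PER CLASS IN THE SETTING OF THEOREM 4.

| Classifier | Instances needed |
|---|---|
| Best possible algorithm | $\Theta(m/\varepsilon^2)$ |
| Relaxed, $\alpha\le\sqrt m$ | $\Theta(m/\varepsilon^2)$ |
| Relaxed, $\sqrt{m\log m}\ll\alpha\ll m^{2/3}$ | $\exp((9/16+o(1))\alpha^2/m)$ |
| Conventional, $\alpha=m$ | $e^{\Omega(m)}$ |

In particular, on this family the SVM cannot save more than a constant factor over the relaxed model in worst-case sample size.

The benefit of a small exponent is not confined to normal or spherical classes. Call a density on $\mathbb R^m$ *$K$-regular* if it has mean zero, has $E\|z\|^2=m$, and satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(g^2)\le2K\,E\|\nabla g\|^2$. The standard normal density is 1-regular.

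**Theorem 5.** *Fix $K$ and let $m\to\infty$. Let two classes have the laws of $\mu_1+\sigma z$ and $\mu_2+\sigma z$, where $z$ is $K$-regular and $\|\mu_1-\mu_2\|\le K\sigma$. Suppose that $\alpha=o(\sqrt m)$, $\alpha\le\gamma\le3\alpha$, $k/m\to\infty$ and $\kappa\to0$. Then, for a query $v$ from either class,*

$$\frac{4m}\gamma\log\frac{\hat f_1(v)}{\hat f_2(v)}-\frac{\|v-\mu_2\|^2-\|v-\mu_1\|^2}{\sigma^2}\to0\quad\text{in probability}.$$

**Proof.** See Appendix F. □

Thus, without fine calibration, the classifier reproduces the discriminant of the nearest mean rule that knows the true means.

## V. CONCLUSION

For spherical normal classes with equal training set sizes, relaxing the exponent turns an exponential sample size into the optimal linear one. The boundary of polynomial behavior lies at the order $\sqrt{m\log m}$. This supports the practice in [12] of choosing $\alpha$ well below $m$.

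Several questions remain. The constant $9/16$ is shown to be attained only for $\alpha\ll m^{2/3}$. The polynomial bound for small $k$ has not been optimized. Theorem 3 does not cover parameters selected from the training sample itself, or tuned separately for each class. Finally, the results concern sample size and make no claim about the cost of finding neighbors in high dimensions.

## APPENDIX A

**Preliminaries.** Let $z_i=(s_i-\mu)/\sigma$ be independent and $K$-regular. Constants may depend on $K$. Assume that $\eta$ is below a small constant, and put $a=\alpha/\sqrt m$.

We use the following standard facts [4]. For a Lipschitz function $g$ of the whole sample,

$$\mathrm{Var}\,g\le K\,E\|\nabla g\|^2,\qquad Ee^{g-Eg}\le e^{K\,\mathrm{Lip}(g)^2/2}.\tag{5}$$

For probability weights $p_i$ and numbers $y_i$ lying in an interval of length $w$, Hoeffding's lemma gives

$$0\le\log\sum p_ie^{y_i}-\sum p_iy_i\le w^2/8.\tag{6}$$

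Put $u=(v-\mu)/\sigma$ and $D_i=\|u-z_i\|$. From now on $R_i$ is computed from the $z_i$. Then $\log\hat f(v)=-\alpha\log\sigma+X(u)$, where

$$X(u)=\log\frac1n\sum_ie^{\ell_i},\qquad\ell_i=\phi(R_i,D_i),\qquad\phi(R,D)=-\alpha\log R-\frac{\gamma D^2}{2R^2}.$$

The *share* of instance $i$ is $p_i=e^{\ell_i}/\sum_je^{\ell_j}$.

Write $u=\sqrt t\,e$ with $\|e\|=1$. Decompose $z_i=x_ie+r_i\theta_i$, where $r_i\ge0$ and $\theta_i$ is a unit vector orthogonal to $e$. Put $\xi_i=\sqrt2(\sqrt m-r_i)$ and $A=C_1\sqrt L$. Let $\mathcal G$ be the event that

$$x_i^2+\xi_i^2\le A^2\quad\text{and}\quad|\theta_i\cdot\theta_j|\le A/\sqrt m\qquad\text{for all }i\ne j.$$

The variables $x_i$, $r_i$ and, given $z_j$, $z_i\cdot\theta_j$ are 1-Lipschitz in $z_i$. Their means are $0$, $\sqrt m+O(1)$ and $0$. By (5) and a union bound, $P(\mathcal G^c)\le(nm)^{-10}$ for a large constant $C_1\ge2$.

On $\mathcal G$, even with $A$ replaced by $3A$,

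$$\|z_i\|^2=m(1+O(\eta)),\qquad\|z_i-z_j\|^2=2m(1+O(\eta)),\qquad h_i:=\frac\gamma{2R_i^2}=\frac\gamma{4m}(1+O(\eta)).\tag{7}$$

For fixed $e$, regard $\ell_i$ and $X$ as functions of $t$. We have the exact identity

$$\ell_i(t')-\ell_i(t)=-h_i\big[(t'-t)-2(\sqrt{t'}-\sqrt t)\,x_i\big].\tag{8}$$

Define $\tilde\ell_i$, $\tilde p_i$ and $\tilde X$ by clipping both arguments of $\phi$ to $[\sqrt m,2\sqrt m]$. On $\mathcal G$ the clipping has no effect for $t\in[m/2,2m]$. Let $\mathcal N_i$ be the index set of the $k$ neighbors of $z_i$, and put

$$q_l=\frac1k\sum_{i:\,l\in\mathcal N_i}\tilde p_i.$$

**Lemma 1.** *Let $\alpha\le\gamma\le3\alpha$. For every $u$ and for $s\in\{2,4\}$,*

$$E(n\tilde p_1)^s\le e^{Ca^2},\qquad\frac{m^2}{\alpha^2}\mathrm{Var}\,\tilde X(u)\le Cm\,E\sum_l(\tilde p_l^2+q_l^2)\le\frac{Cm\,e^{Ca^2}}k.\tag{9}$$

*For normal instances, the last denominator can be replaced by $\max(k,n^{1/10})$.*

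**Proof.** The clipped $\phi$ is $Ca$-Lipschitz. Hence, almost everywhere,

$$\|\nabla_{z_i}\tilde\ell_i\|\le Ca,\qquad\|\nabla_{z_l}\tilde\ell_i\|\le\frac{Ca}k\,1\{l\in\mathcal N_i\}\quad(l\ne i).$$

Each $\tilde\ell_i$ is therefore a $Ca$-Lipschitz function of the sample. Jensen's inequality gives $n\tilde p_1\le\exp(\tilde\ell_1-n^{-1}\sum_j\tilde\ell_j)$. The exponent has mean zero by exchangeability, so (5) proves the moment bounds. In particular, $E\sum\tilde p_l^2\le e^{Ca^2}/n$.

Next, $\|\nabla_{z_l}\tilde X\|\le Ca(\tilde p_l+q_l)$, so (5) gives the variance bound. Since $\sum q_l=1$ and $q_l\le1/k$, we have $\sum q_l^2\le1/k$. This proves (9).

Now let the instances be normal and let $k\le n^{1/10}$. Expanding the squares and using Hölder's inequality,

$$E\sum q_l^2\le E\sum\tilde p_l^2+e^{Ca^2}P(\mathcal N_1\cap\mathcal N_2\ne\emptyset)^{1/2}.$$

It suffices to bound this probability by $Cn^{-1/5}$, and we may assume that $n$ is large. Condition on $z_1,z_2$ satisfying (7). For a standard normal $z$, put $T_w=\|z\|^2-m-2z\cdot w$. The instances are ordered by distance from $w$ exactly as they are ordered by $T_w$. For $\lambda\ge0$,

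$$\log Ee^{-\lambda T_w}=\lambda m-\frac m2\log(1+2\lambda)+\frac{2\lambda^2\|w\|^2}{1+2\lambda}\le\lambda^2(m+2\|w\|^2).\tag{10}$$

Let $x=\sqrt{10m\log n}$. For $w=(z_1+z_2)/2$ we have $\|w\|^2=(m/2)(1+O(\eta))$. Chernoff's bound then gives

$$P(T_{z_1}\le-x,\ T_{z_2}\le-x)\le P(T_w\le-x)\le n^{-5/4+O(\eta)}\le n^{-6/5}.$$

For $w=z_1$ or $z_2$, tilt the law of $z$ by $e^{-\lambda T_w}$ with $\lambda=1.01x/(6m)$. Under the tilted law, $T_w$ has mean $-1.01x(1+O(\eta))$ and variance $O(m)$. It therefore lies in $[-1.02x,-x]$ with probability at least $1/2$. By the equality in (10),

$$P(T_w\le-x)\ge\tfrac12\exp\big(3m\lambda^2(1+O(\eta))-1.02\lambda x\big)\ge n^{-0.88}.$$

Consequently, with probability $1-O(n^{-1/5})$, each of the conditions $T_{z_1}\le-x$ and $T_{z_2}\le-x$ is met by at least $k$ of $z_3,\dots,z_n$, and no instance meets both. On this event $\mathcal N_1\cap\mathcal N_2=\emptyset$. □

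## APPENDIX B

**Proof of Theorem 1.** Let $\alpha\le\gamma\le3\alpha$, and let $p_i$ denote the shares at $t=m$. Put $y_i=\ell_i(t)-\ell_i(m)$ and $d=\sqrt t-\sqrt m$, so that $|d|\le|t-m|/\sqrt m$. By (7) and (8), on $\mathcal G$ and for all $t\ge0$,

$$y_i=-\frac\gamma{4m}(t-m)(1+O(\eta)),\qquad X(t)-X(m)=-\frac\gamma{4m}(t-m)(1+O(\eta)).\tag{11}$$

Since $2d\sqrt m=t-m-d^2$, we also have

$$y_i=-(t-m)\,b_i-h_id^2x_i/\sqrt m,\qquad b_i=h_i(1-x_i/\sqrt m).$$

By (11), the $y_i$ lie in an interval of length $C\alpha\eta|t-m|/m$. Applying (6) gives, on $\mathcal G$,

$$X(t)-X(m)=-(t-m)\sum_ip_ib_i+O\Big(\frac\alpha m\cdot\kappa\,\frac{(t-m)^2}m\Big).\tag{12}$$

The function $B(\gamma)=E[1_{\mathcal G}\sum p_ib_i]$ is continuous and equals $(\gamma/4m)(1+O(\eta))$. By rotation invariance it does not depend on $e$. The intermediate value theorem yields $\gamma^*=2\alpha(1+O(\eta))$ with $B(\gamma^*)=\alpha/(2m)$. Fix this value.

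Let $G(t)=E\tilde X(\sqrt t\,e)$. We always have $|\tilde X(t)-\tilde X(m)|\le2\gamma$. Taking expectations in (12) therefore gives, for $t\in[m/2,2m]$,

$$\frac m\alpha\big(G(t)-G(m)\big)=-\frac{t-m}2+O\Big(\kappa\frac{(t-m)^2}m+m(nm)^{-10}\Big).\tag{13}$$

Set $c^*=-(m/\alpha)G(m)-(m/2)\log(2\pi e)$, where $e$ in this one formula is Euler's number. The expression inside the absolute value in (3) then equals

$$\frac m\alpha\big(X(t)-G(m)\big)+\frac{t-m}2.$$

For $t\in[m/2,2m]$, take $Z=(m/\alpha)|\tilde X(t)-G(t)|+Cm(nm)^{-10}$. Then (3) follows from (13) and $\Psi(t)\ge c(t-m)^2/m$.

For other $t$, take $Z=(m/\alpha)|\tilde X(m)-G(m)|$. Then (3) follows from (11) and $\Psi(t)\ge c|t-m|$.

In both cases Lemma 1 gives $EZ^2\le C\nu^2$. □

## APPENDIX C

**Proof of Theorem 2.** We may assume that $\kappa$ is small. At a point $v$, let $j$ be the Bayes class and $l$ the predicted class, and put

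$$\Gamma=\log\frac{\pi_jf_j(v)}{\pi_lf_l(v)}\ge0.$$

The excess risk is $E\int\pi_jf_j(1-e^{-\Gamma})\,dv$, which is at most $E\int\pi_jf_j\min(1,\Gamma)\,dv$.

Let $t_j=\|v-\mu_j\|^2/\sigma_j^2$, and define $t_l$ likewise. Since (4) prefers $l$, Theorem 1 gives, outside the exceptional events,

$$\Gamma\le Z_j+Z_l+C\kappa\big(\Psi(t_j)+\Psi(t_l)\big).\tag{14}$$

With $t'=\|v-\mu_l\|^2/\sigma_j^2$, a direct calculation shows that

$$\log f_j(v)-\log f_l(v)=\Psi(t_l)-\Psi(t_j)+\frac m2\log\frac{t'}{t_j}.$$

Let $\zeta$ be the coordinate of $(v-\mu_j)/\sigma_j$ along $\mu_l-\mu_j$, or along any fixed direction if the centers coincide. Then $t'\ge t_j-\zeta^2$. Hence

$$\Psi(t_l)\le\Gamma+\pi_l/\pi_j+\Psi(t_j)+W_{jl},\qquad W_{jl}=\frac m2\log\frac{t_j}{t_j-\zeta^2}\ge0.$$

Substitute this in (14) and absorb $C\kappa\Gamma$ into the left side. We obtain

$$\Gamma\le2(Z_j+Z_l)+C\kappa\big(\pi_l/\pi_j+\Psi(t_j)+W_{jl}\big).$$

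For $v\sim f_j$, the variables $t_j$ and $t_j-\zeta^2$ are $\chi^2_m$ and $\chi^2_{m-1}$. Since $E\log\chi^2_m=\log m+O(1/m)$, both $E\Psi(t_j)$ and $EW_{jl}$ are bounded. Integrating against $\pi_jf_j$ and summing over all pairs $(j,l)$ gives $CJ(\nu+\kappa)$. The exceptional events add at most $J(nm)^{-10}$. □

## APPENDIX D

**Proof of Theorem 3.** Choose $\Delta$ with $\Phi(-\Delta/2)\le\varepsilon/2$. As $m\to\infty$, the norm of the query separates the third class from the others. So the Bayes risk is at most $\varepsilon$ for large $m$.

By choosing $c$ small and $m_0$ large, we can make $\eta$ as small as desired in terms of $\varepsilon$. The only property of $R_i$ used below is that it is a fixed convex combination of the ordered distances from $z_i$ to the other instances.

**Case 1: $\gamma\le(2-\varepsilon)\alpha$.** Take a query from the first class, and put $y=\varepsilon/2$. With probability tending to one, (7) shows that the logarithm of every term of $\hat f_3$ exceeds that of every term of $\hat f_1$ by at least

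$$\frac\alpha2\log(1+y)-\frac{\gamma y}4-C\alpha\eta\ \ge\ \alpha\Big(\frac{\varepsilon^2}{16}-C\eta\Big)>0.$$

The query is then misclassified, which proves the claim in this case.

**Case 2: $\gamma>(2-\varepsilon)\alpha$.** We show that the first two classes cannot be told apart. Put

$$b=\gamma/\sqrt m,\qquad\varsigma^2=b^2/4+a^2/8,\qquad\lambda=\sqrt{2L},\qquad y_*=(1+\varepsilon/16)\lambda.$$

The hypotheses give $\varsigma^2\ge(9/8-\varepsilon)a^2$ and $\lambda^2\le(9/8-3\varepsilon/2)a^2$. Therefore

$$y_*\le(1-\varepsilon/10)\varsigma,\qquad y_*\le A\le C\varsigma.\tag{15}$$

*Step 1: the effect of moving one instance.* Fix $t=m(1+O(\eta))$, and condition on directions $\theta_i$ that satisfy their part of $\mathcal G$. The pairs $(x_i,\xi_i)$ remain independent. Since $r_i$ has density proportional to $r^{m-2}e^{-r^2/2}$, their common density $\omega$ satisfies

$$\nabla\log\omega(x,\xi)=-(x,\xi)+O(A\eta)\tag{16}$$

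on the disc of radius $3A$.

While all pairs stay in this disc, we have

$$\phi_R=(b-a)/\sqrt2+O(\eta b)>0,\qquad\phi_D=-b/\sqrt2+O(\eta b).$$

The $\xi_i$-derivatives of $D_i$ and of each $\|z_i-z_j\|$ are $-1/2+O(\eta)$. The $x_i$-derivative of $D_i$ is $-1/\sqrt2+O(\eta)$, and that of $\|z_i-z_j\|$ is $O(\eta)$. Hence, for $j\ne i$,

$$\frac{\partial\ell_i}{\partial x_i}=\frac b2+O(\eta b),\qquad\frac{\partial\ell_i}{\partial\xi_i}=\frac a{\sqrt8}+O(\eta b),\qquad\Big|\frac{\partial\ell_j}{\partial x_i}\Big|\le C\eta b,\qquad\frac{\partial\ell_j}{\partial\xi_i}\le0.\tag{17}$$

These bounds hold along every line, apart from finitely many points.

Let $w=(b/2,a/\sqrt8)/\varsigma$, which is a unit vector. Put $y_i=w\cdot(x_i,\xi_i)$ and $g_i=\log(p_i/(1-p_i))$. By (17), moving $(x_i,\xi_i)$ in direction $w$ increases $g_i$ at rate at least $(1-C\eta)\varsigma$.

*Step 2: some instance has a substantial share.* We claim that, for $p_0\in(0,1/2)$ and $\delta=\varepsilon/40$,

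$$P\big(\mathcal G,\ \max_ip_i\le p_0\big)\le\sum_iE\big[p_i1\{p_i\le p_0\};\mathcal G\big]\le\frac1m+C_\varepsilon p_0^\delta.\tag{18}$$

The first inequality holds because $\sum p_i=1$. For the $i$-th term, fix all variables except $y_i$. This leaves a line. If the line meets $\mathcal G$, then Step 1 applies on it for $y_i\in[-A,A+1/A]$. There are two kinds of lines.

Suppose first that $g_i\le0$ at $y_i=y_*$. Then $p_i\le\exp(\lambda(y_i-y_*))$ on $\mathcal G$. For $y_i\le y_*$ this follows from Step 1 and (15), and for $y_i>y_*$ it is trivial. On $\mathcal G$,

$$\xi_i=\frac{m-1-r_i^2}{\sqrt{2m}}+O(A\eta).$$

The bound (10) for a central chi-square variable then gives $E[e^{\lambda y_i};\mathcal G]\le e^{L+C\eta L}$. The total contribution of these lines, summed over $i$, is at most

$$n\exp\big(L+C\eta L-2(1+\varepsilon/16)L\big)\le1/m.$$

Suppose next that $g_i>0$ at $y_*$. The line contributes only if $g_i$ vanishes at some $s\in[-A,y_*]$, and then only through $y_i<s$. In that range,

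$$p_i1\{p_i\le p_0\}\le p_0^\delta\exp\big(-(1-\delta)(1-C\eta)\varsigma(s-y_i)\big).$$

Let $\omega_0$ be the conditional density on the line. By (16),

$$\omega_0(y_i)\le\omega_0(s)\exp\big((y_*+CA\eta)(s-y_i)\big).$$

By (15), the product of the two exponentials is at most $\exp(-\varepsilon\varsigma(s-y_i)/20)$. The contribution of the line is therefore at most $20p_0^\delta\omega_0(s)/(\varepsilon\varsigma)$.

On the other hand, $g_i>0$ on $(s,s+1/A]$, and by (16) this interval has conditional probability at least $c\,\omega_0(s)/A$. Since $A\le C\varsigma$, these lines contribute at most $C_\varepsilon p_0^\delta P(g_i>0)$. The events $\{g_i>0\}=\{p_i>1/2\}$ are disjoint, so (18) follows.

*Step 3: the score is not concentrated.* Assume that $\eta\le cp_0$. Let $I$ be an interval of length $|I|$, and fix all variables except $x_i$. By (17), $p_i$ increases with $x_i$. Wherever $p_i>p_0$, we also have $\partial X/\partial x_i\ge p_0b/4$. The values of $x_i$ for which $\mathcal G$, $X\in I$ and $p_i>p_0$ all hold therefore form a set of length at most $4|I|/(p_0b)$.

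If $x$ belongs to this set, then $p_i>p_0$ on $[x,x+1/A]$. So the normal density at $x$ is at most $CA$ times the conditional probability of $\{p_i>p_0\}$. It follows that

$$P(\mathcal G,\ X\in I,\ p_i>p_0)\le\frac{CA|I|}{p_0b}\,P(p_i>p_0).$$

At most $1/p_0$ shares can exceed $p_0$. Summing over $i$ and using (18), we obtain

$$P(X\in I)\le\frac2m+C_\varepsilon p_0^\delta+\frac{CA|I|}{p_0^2\,b}.\tag{19}$$

*Step 4: comparison of the two classes.* Let the query come from the first class. Let $t$ and $t'$ be its squared distances from the first two centers. Then $E|t'-t|\le\Delta^2+2\Delta$, and both are $m(1+O(\eta))$ with probability tending to one.

Given the query, rotation invariance shows that the two log scores have the law of $(X(t),X'(t'))$, where $X'$ is an independent copy of $X$. By (8), on the event $\mathcal G$ for $X'$,

$$|X'(t')-X'(t)|\le\gamma|t'-t|/m.$$

Since $X(t)$ and $X'(t)$ are independent and identically distributed,

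$$P\big(X(t)\ge X'(t')\big)\le\frac12+P(\mathcal G^c)+\sup_{|I|=2\gamma|t'-t|/m}P\big(X(t)\in I\big).$$

Apply (19) and average over the query. The probability of a correct prediction is at most

$$\frac12+o(1)+C_\varepsilon p_0^\delta+\frac{C\eta(\Delta^2+2\Delta)}{p_0^2}.$$

Choosing first $p_0$ and then $c$ and $m_0$ makes this at most $1/2+\varepsilon$. The same argument applies to a query from the second class. The overall error is thus at least $\frac23(\frac12-\varepsilon)\ge\frac13-\varepsilon$. □

## APPENDIX E

**Proof of the upper bound in part 3 of Theorem 4.** Fix $s\in(0,1)$. Put $T=9a^2/16$, $n=\lceil e^{(1+s)T}\rceil$, $k=n-1$ and $\gamma=\gamma^*$. Then $\log n\gg\log m$, $\eta\to0$ and $\alpha\eta^2=O(\alpha^3/m^2)\to0$.

In Appendix B, use (13) only for $|t-m|\le m\sqrt\eta$, and use (11) elsewhere. Outside this window, $\Psi(t)\ge c\sqrt\eta\,|t-m|$. Theorems 1 and 2 therefore hold with $\kappa$ replaced by $\sqrt\eta+\alpha\eta^2$. By (9), $\nu^2$ may then be replaced by

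$$\frac m{n-1}+m\sup_{|t-m|\le m\sqrt\eta}E\sum_i\tilde p_i^2.$$

It remains to show that this supremum is at most a negative power of $n$.

Put $U_i=\|z_i\|^2-m$. Outside an event of probability $O(n^{-10})$, the event $\mathcal G$ holds and, for every $i$, the averages of $U_j$ and of $z_i\cdot z_j$ over $j\ne i$ are $O(\sqrt{mL/n})=O(m\eta^2)$. Expanding each distance around $\sqrt{2m}$ gives

$$R_i^2=2m+U_i+O(m\eta^2).$$

For $t$ in the window, it follows that

$$\frac{D_i^2}{R_i^2}=\frac{t+m}{2m}-\frac{x_i}{\sqrt m}+O(\eta^{3/2}).$$

Hence, up to a term independent of $i$,

$$\ell_i=Y_i+O(\alpha\eta^{3/2})=Y_i+o(\log n),\qquad Y_i=-\frac{\alpha U_i}{4m}+ax_i.$$

The $Y_i$ are independent and identically distributed. The equality in (10) gives $\log Ee^{pY_i}=p^2T(1+o(1))$ for each fixed $p\in[1,2]$.

Let $W_i=e^{Y_i}/Ee^{Y_i}$ and $p=1+s/2$. For large $m$,

$$n^{1-p}EW_1^p=\exp\big(-s^2T/4+o(T)\big)\le n^{-s^2/9}.$$

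The inequality of von Bahr and Esseen [17] states that $E|\sum V_i|^p\le2\sum E|V_i|^p$ for independent centered variables and $1\le p\le2$. It gives

$$P\Big(\sum W_i<n/2\Big)\le Cn^{-s^2/9}.$$

With $\delta=s^2/30$, Markov's inequality gives

$$P\big(\max_iW_i>n^{1-\delta}\big)\le n^{2\delta-s^2/9}\le n^{-\delta}.$$

Thus $\sum\tilde p_i^2\le\max_i\tilde p_i\le n^{-\delta+o(1)}$ outside an event of probability $O(n^{-\delta})$. The excess risk tends to zero. Since $s$ was arbitrary, the bound follows. □

## APPENDIX F

**Proof of Theorem 5.** By symmetry and scaling, let $\sigma=1$ and let $v$ come from the first class. Put

$$u=v-\mu_1,\qquad d=\mu_1-\mu_2,\qquad S=\|u+d\|^2-\|u\|^2.$$

By (5), $S$ is bounded in probability, and $\|u\|^2/m\to1$ in probability. Condition on $u$, and let $G(u)=E\tilde X(u)$. By Lemma 1 and $k/m\to\infty$,

$$\log\frac{\hat f_1(v)}{\hat f_2(v)}=G(u)-G(u+d)+o_P(\alpha/m).$$

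We have $\ell_i(u+d)-\ell_i(u)=-h_i(S-2z_i\cdot d)$. Outside an event of probability $O((nm)^{-10})$, the event $\mathcal G$ holds and $\max_i|z_i\cdot d|\le CA$. In that case (6) and (7), with the shares taken at $u$, give

$$\frac{4m}\gamma\big(\tilde X(u)-\tilde X(u+d)\big)=S-2\sum_i\tilde p_i\,z_i\cdot d+O\Big(\kappa(1+S^2)+\eta\sum_i\tilde p_i|z_i\cdot d|\Big).$$

By exchangeability, $E[n\tilde p_1]=1$. Lemma 1 therefore gives $\mathrm{Var}(n\tilde p_1)\le e^{Ca^2}-1=O(a^2)$. By the Cauchy–Schwarz inequality,

$$E\sum_i\tilde p_i\,z_i\cdot d=E\big[(n\tilde p_1-1)\,z_1\cdot d\big]=O(a),\qquad E\sum_i\tilde p_i|z_i\cdot d|=O(1).$$

The exceptional event contributes $o(1)$ to the expectations, by the bound $|\tilde X(u)-\tilde X(u+d)|\le2\gamma$ and the Cauchy–Schwarz inequality. Since $a\to0$ and $\kappa\to0$, we conclude that

$$\frac{4m}\gamma\big(G(u)-G(u+d)\big)=S+o_P(1).\qquad\square$$
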